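# Optimal Kernel for Kernel Mode Estimation in Growing Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asymptotic mean squared error (AMSE) of the kernel mode estimator ranks kernels in each fixed dimension $d$. It predicts that, for large $d$, the Gaussian kernel loses a factor $e^2/4$ to the Biweight kernel. We ask how large the sample size $n$ must be for such predictions to hold, and which kernels are optimal with fewer observations. For regular log-concave kernels and $\ln n/(d\ln d)\to\infty$, we determine the bandwidth-optimized mean squared error with its leading constant, and find a phase transition at $\ln n\asymp d^2$. If $\ln n/d^2\to\gamma$, the Gaussian kernel loses the factor $\max\{e^{2-16\gamma},e^2/4\}$. For $\gamma<(\ln 2)/8$, its AMSE-optimal bandwidth does not even give the predicted rate. We also solve the problem for a local maximizer near the mode, where the Gaussian kernel loses nothing at $\gamma=0$. The Biweight kernel is asymptotically optimal in both problems, and we obtain the optimal product kernels explicitly.

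## 1 Introduction

The mode of a probability density function (PDF) is commonly estimated by maximizing a kernel density estimator (KDE). This kernel mode estimator (KME) is well understood in a fixed dimension (Parzen, 1962; Eddy, 1980; Romano, 1988; Grund and Hall, 1995; Mokkadem and Pelletier, 2003), as are the minimax rates of the problem (see Arias-Castro et al., 2022).

The accuracy of the KME depends on the kernel. Extending Granovsky and Müller (1991), Yamasaki and Tanaka (2023) proved that the Biweight kernel minimizes the bandwidth-optimized AMSE among non-negative radial-basis kernels (RKs). They also bounded the AMSE of product kernels (PKs) from below, and they followed these comparisons as $d$ increases. In particular, the AMSE ratio of the Gaussian kernel to the Biweight kernel tends to $e^2/4$. Such a limit takes $n\to\infty$ first and $d\to\infty$ afterwards. The objective of this paper is to find out for which pairs $(n,d)$ it describes the actual error, and what replaces it elsewhere.

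The closest work in growing dimension concerns the values of a KDE when $\ln n/d$ is fixed. Biroli and Mézard (2024) used the random energy model of Derrida (1981) to describe the Gaussian and stable fluctuations of the KDE at a typical point. Lucibello and Mézard (2024) determined when one summand dominates a related exponential sum at a data point. Both mechanisms reappear below, but those papers do not study the error of a mode estimator. The scale $d^2$ arises here because one summand can displace the global maximizer long before it dominates the KDE.

Section 2 treats the KME. We show that its optimal error is governed by the Rényi entropies of the kernel of orders $2$ and $\infty$, whereas the AMSE sees only order $2$. We then derive the optimal RKs and PKs. Section 3 treats a local maximizer near the mode, for which the orders between $1$ and $2$ are decisive. Section 4 compares the resulting rankings, and Section 5 concludes. The appendices contain the regularity conditions and all proofs.

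## 2 Optimal Kernel for Global Mode Estimation

### 2.1 Basic Asymptotic Behaviors

Let $X_1,\dots,X_n$ be i.i.d. with a PDF $f$ on $\mathbb R^d$ whose mode is $\theta$. The KME $\theta_n$ is any measurable global maximizer of
$$
f_n(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big),
$$
and $\mathrm{MSE}=\mathrm E\|\theta_n-\theta\|^2$. The dimension $d\ge2$, the PDF, the kernel $K$ and the bandwidth $h$ may all depend on $n$. We assume throughout that
$$
\frac{\ln n}{d\ln d}\to\infty. \tag{1}
$$
The scale $d\ln d$ is natural. For a standard normal sample, $\ln n$ must be about $\frac12d\ln d$ before any observation falls within unit distance of the mode.

We write $a\lesssim b$ if $a\le d^Cb$ for some constant $C$ and all large $n$, and $a\ll b$ if $d^Ca/b\to0$ for every $C$. Thus both symbols ignore powers of $d$. We write $a\sim b$ if $a/b\to1$, and "w.h.p." means with probability tending to one. A bandwidth is *admissible* if $h\ll1$, which for fixed $d$ is the usual condition $h\to0$. All bandwidths below are admissible.

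The regularity conditions (A.1)–(A.7) in Appendix A are in force throughout. They require that $f$ be smooth with a non-degenerate mode, and that $K$ be a sufficiently regular even log-concave density, with constants polynomial in $d$. The kernel is scaled to have identity covariance. The conditions cover the following kernels (Appendix E):

- The RKs $K_a(u)\propto\{1-\|u\|^2/(d+2a+2)\}_+^a$ for a fixed integer $a\ge1$. The Epanechnikov kernel is $K_1$ and the Biweight kernel is $K_2$.
- The PKs $K(u)=\prod_jG(u_j)$ with a fixed *regular profile* $G$. This means an even, log-concave, Lipschitz density of variance one whose derivative has bounded variation and decays exponentially. After rescaling, all ten second-order kernels in Table 1 of Yamasaki and Tanaka (2023) qualify.

Put
$$
m=nf(\theta),\qquad J=-\frac{\nabla^2f(\theta)}{f(\theta)},\qquad
\beta=\tfrac12\{\nabla^2f(\theta)\}^{-1}\nabla\Delta f(\theta),\qquad
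\mathcal V=\int\nabla K\nabla K^\top .
$$
In this notation the AMSE (Yamasaki and Tanaka, 2023, Theorem 1) is
$$
\mathrm{AMSE}=h^4\|\beta\|^2+\frac{\operatorname{tr}(J^{-1}\mathcal VJ^{-1})}{mh^{d+2}}. \tag{2}
$$
Two quantities control its validity:
$$
\sigma=\Big(\frac{\|K\|_2^2}{mh^d}\Big)^{1/2},\qquad \tau=\frac{K(0)}{mh^d}.
$$
Relative to $f(\theta)$, the first is the standard deviation of the KDE near the mode. The second is the height of the spike contributed by a single observation.

**Theorem 1.** *If $\sigma\sqrt{\ln n}+\tau\ln n\ll h^2$, then $\mathrm{MSE}\sim\mathrm{AMSE}$.*

Theorem 1 allows a fixed $d$, in which case its hypothesis reads $nh^{d+4}/\ln n\to\infty$. It does not require $K$ to be twice differentiable. It therefore justifies (2) for the Biweight kernel itself, which the sufficient conditions of Yamasaki and Tanaka (2023) exclude.

In all the remaining results of the main text we assume $d\to\infty$. Denote the Rényi entropies of $K$ by
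$$
H_p=\frac{1}{1-p}\ln\int K^p,\qquad H_1=-\int K\ln K,\qquad H_\infty=-\ln K(0).
$$
With $p'=p/(p-1)$, define
$$
h_p=(me^{H_p})^{-1/(d+3p')}\quad(1<p\le2),\qquad
h_\infty=(me^{H_\infty})^{-1/(d+2)},\qquad
h_{\rm glob}=\max\{h_2,h_\infty\}.
$$
The minimizer $h^{\rm opt}$ of (2) satisfies $h^{\rm opt}\sim h_2$, and the minimum is $\sim h_2^4\|\beta\|^2$ (Appendix D). The bandwidth $h_\infty$ is the one at which $\tau=h^2$. Below it, a spike outweighs the decrease of $f$ between the mode and the nearby observations.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$.*

1. *If $h\ge(1+\varepsilon)h_{\rm glob}$, then $\mathrm{MSE}\sim h^4\|\beta\|^2$.*
2. *If $h\le(1-\varepsilon)h_{\rm glob}$, then $\mathrm{MSE}\gg h_{\rm glob}^4\|\beta\|^2$. If $h\le(1-\varepsilon)h_\infty$, then moreover $\mathrm{MSE}\gtrsim n^{-2/d}$.*
3. *For every admissible bandwidth, $\mathrm{MSE}\ge(1-o(1))\,h_{\rm glob}^4\|\beta\|^2$.*

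Hence the bandwidth-optimized MSE is asymptotically $h_{\rm glob}^4\|\beta\|^2$.

### 2.2 Optimality of Truncated Radial-Basis Kernels

Since $\beta$ does not depend on $K$, kernels are compared through $h_{\rm glob}$ alone. Let
$$
h_0=\{(2\pi e)^{d/2}m\}^{-1/(d+6)},\qquad \ell_p=\sqrt{2\pi e}\;e^{-H_p/d},\qquad \rho_{\rm glob}=(h_{\rm glob}/h_0)^4 .
$$

**Corollary 1.** *Every kernel has $\rho_{\rm glob}\ge1$. For the RKs $K_a$, one has $\rho_{\rm glob}\to1$, and $\mathrm{MSE}\sim\mathrm{AMSE}$ at $h=h^{\rm opt}$. If $\ln n/d^2\to\gamma\in[0,\infty]$, then every kernel satisfies*
$$
\rho_{\rm glob}\sim\max\{\ell_2^4,\ \ell_\infty^4e^{-16\gamma}\}. \tag{3}
$$

Thus the Biweight kernel is asymptotically optimal in the entire range (1), even against kernels that are neither RKs nor PKs. At this precision it ties with the other $K_a$. The number $\rho_{\rm glob}$ is asymptotically the ratio of the optimized MSE of $K$ to that of the Biweight kernel, whereas the AMSE predicts the ratio $\ell_2^4$.

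The Gaussian kernel has $\ell_2^2=e/2$ and $\ell_\infty^2=e$, so that
$$
\rho_{\rm glob}\to\max\{e^{2-16\gamma},\,e^2/4\}.
$$
The classical value $e^2/4$ is correct if and only if $\gamma\ge(\ln2)/8$.

### 2.3 Optimal Kernel in Product Kernels

For a PK, $\ell_2=\sqrt{2\pi e}\,\|G\|_2^2$ and $\ell_\infty=\sqrt{2\pi e}\,G(0)$. Every PK therefore has a positive threshold
$$
\gamma_G=\tfrac14\ln\{G(0)/\|G\|_2^2\}.
$$

**Corollary 2.** *Let $\ln n/d^2\to\gamma$, and use a PK with the bandwidth $h^{\rm opt}$. If $\gamma>\gamma_G$, then $\mathrm{MSE}\sim\mathrm{AMSE}$. If $\gamma<\gamma_G$, then $\mathrm{MSE}\gtrsim n^{-2/d}$, although $\mathrm{AMSE}\lesssim n^{-4/(d+6)}$.*

Below the threshold, a profile benefits from a flat top. For $0\le b<1$, let $G^{[b]}$ be the density of variance one obtained by normalizing and rescaling the clipped parabola $\min\{1-b^2,(1-t^2)_+\}$.

**Theorem 3.** *Consider minimizing (3) over regular profiles.*

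1. *If $\gamma\ge\frac14\ln\frac54$, the unique minimizer is the Epanechnikov profile $G^{[0]}$, and the minimum is $(18\pi e/125)^2$.*
2. *If $0<\gamma<\frac14\ln\frac54$, the unique minimizer is $G^{[b]}$, where*
$$
\frac{2(2-5b^3+3b^5)}{5(1-b^2)(1-b^3)}=e^{-4\gamma}. \tag{4}
$$
3. *If $\gamma=0$, the infimum is $(\pi e/6)^2$. It is approached as $b\to1$, when $G^{[b]}$ tends to the uniform density.*

## 3 Optimal Kernel for Local Mode Estimation

Spikes can be avoided by selecting a local maximizer near the mode. Call a local maximizer $x$ of $f_n$ a *peak* if $f_n(x)\ge f(\theta)/2$. The height condition excludes, for example, regions where the KDE vanishes identically. Let $D_n$ be the distance from $\theta$ to the set of peaks, with $D_n=\infty$ if there are none. It bounds from below the error of every rule that selects a peak. We study its size in probability, in terms of
$$
h_{\rm loc}=\min_{1<p\le2}h_p,\qquad \rho_{\rm loc}=(h_{\rm loc}/h_0)^4 .
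$$
We add the condition $\|K\|_2^2<K(0)/16$, which excludes nearly flat kernels. It holds for large $d$ for all the RKs and PKs above.

**Theorem 4.** *Assume $\|K\|_2^2<K(0)/16$, fix $\varepsilon\in(0,1)$, and let $c$ be the constant in Assumption A.1.*

1. *Let $h\ge(1+\varepsilon)h_{\rm loc}$. Then w.h.p. the open ball of radius $d^{-c}h$ about $\theta$ contains a peak, and all local maximizers $x$ in this ball satisfy $\|x-\theta+h^2\beta\|=o(h^2\|\beta\|)$, uniformly. In particular, $D_n/(h^2\|\beta\|)\to1$ in probability.*
2. *There is an absolute constant $\delta>0$ such that, for every admissible bandwidth and every $B<1$,*
$$
\liminf\Pr\big(D_n\ge B\,h_{\rm loc}^2\|\beta\|\big)\ge\delta .
$$
*If $h\le(1-\varepsilon)h_{\rm loc}$, the same holds for every $B<\infty$.*

The error in part 1 can be attained without knowing $\theta$. One first computes the KME with bandwidth $2h_{\rm glob}$, and then maximizes the KDE of bandwidth $h$ over the ball of radius $d^{-c}h/2$ about this pilot estimate.

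Since $h_0\le h_{\rm loc}\le h_{\rm glob}$, the RKs $K_a$ are again asymptotically optimal. For PKs the answer changes. With $\psi$ the digamma function, put
$$
\gamma(k)=\frac13\Big\{\psi(k+2)-\psi\big(k+\tfrac52\big)+\ln\frac{2k+3}{2k+2}\Big\}.
$$
This function decreases strictly from $\gamma(1)\approx0.01426$ to $0$ on $[1,\infty)$.

**Theorem 5.** *If $\ln n/d^2\to\gamma\in[0,\infty)$, then every PK satisfies*
$$
\rho_{\rm loc}\to\inf_{k\ge1}\ \ell_{1+1/k}^4\,e^{12\gamma(k-1)}. \tag{5}
$$
*The limit has a unique minimizer among regular profiles.*

1. *If $\gamma\ge\gamma(1)$, it is the Epanechnikov profile.*
2. *If $\gamma=\gamma(k)$ for a real $k>1$, it is $G_k(t)\propto\{1-t^2/(2k+3)\}_+^k$.*
3. *If $\gamma=0$, it is the Gaussian profile, and the minimum is $1$.*

For example, the Biweight profile is optimal at $\gamma(2)\approx0.00713$, and the Triweight profile at $\gamma(3)\approx0.00427$.

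## 4 Additional Discussion

Table 1 evaluates the limiting ratios. At $\gamma=0$, the global and local problems rank the four PKs in opposite orders, and neither order is that of the AMSE.

**Table 1.** Limiting squared-error ratios relative to the Biweight RK.

| Kernel | Global, $\gamma=0$: $\ell_\infty^4$ | AMSE: $\ell_2^4$ | Local, $\gamma=0$: $\ell_1^4$ |
|---|---|---|---|
| RK $K_a$ | 1 | 1 | 1 |
| Uniform PK (limit $b\to1$) | 2.026 | 2.026 | 2.026 |
| Epanechnikov PK | 3.692 | 1.512 | 1.203 |
| Biweight PK | 4.599 | 1.550 | 1.086 |
| Gaussian | 7.389 | 1.847 | 1 |

Log-concavity gives $\ell_\infty\le2\ell_2$ (Lemma A.1). The AMSE therefore understates the optimized MSE by a factor of at most $16$ asymptotically, and it gives the correct value for every kernel once $\gamma\ge(\ln2)/4$.

The number $K(0)^{1/d}=\ell_\infty/\sqrt{2\pi e}$ is the isotropic constant of $K$. At $\gamma=0$, the optimized MSE is thus proportional to its fourth power. Isotropic constants of even log-concave densities are bounded by an absolute constant, by the solution of the slicing problem (Klartag and Lehec, 2025) and the reduction of Ball (1988). Hence, with the correct bandwidth, no kernel in our class loses more than a universal factor.

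## 5 Conclusion

We have determined the optimal errors of global and local kernel mode estimation when the dimension grows and (1) holds. The fixed-dimensional formula remains accurate for the Biweight RK. For the Gaussian kernel and every other regular PK, it requires $\ln n$ of order $d^2$, and below that scale the optimal PK depends on which maximizer is used. We have not treated the range $\ln n=O(d\ln d)$ or higher-order kernels, and our results do not identify the optimal PK in a fixed dimension.

## Appendix A. Regularity Conditions and Auxiliary Lemmas

**Assumption A.1.** There is a constant $c\ge1$, independent of $n$, such that the following hold with $s_0=d^{-c}$.

- **(A.1)** $f$ is $C^4$, and its partial derivatives of orders one to four are bounded in absolute value by $d^cf(\theta)$.
- **(A.2)** $f(x)\le f(\theta)(1-d^{-c}\min\{1,\|x-\theta\|^2\})$ for all $x$.
- **(A.3)** $\|\beta\|\ge d^{-c}$.
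- **(A.4)** $\mathrm E\|X_1-\theta\|^4\le d^c$.
- **(A.5)** $K$ is an even log-concave density with identity covariance.
- **(A.6)** $K$ is Lipschitz with constant $d^cK(0)$.
- **(A.7)** For some version of $\nabla K$, put $\omega_s(u)=\sup_{\|v\|\le s}\|\nabla K(u+v)-\nabla K(u)\|$. Then, for $1\le p\le2$ and $0<s\le s_0$,
$$
\big\|(1+\|u\|)\nabla K\big\|_p\le d^c\|K\|_p,\qquad \|\omega_s\|_p\le d^cs^{1/2}\|K\|_p .
$$

As an example, (A.1)–(A.4) hold for any rotation of $\prod_jf_1(x_j)$. Here $f_1$ is a fixed $C^4$ density with bounded derivatives, a finite fourth moment, and a unique global maximizer at which $f_1''<0$ and $f_1'''\ne0$.

Below, $C$ denotes nonrandom constants that may change from line to line. By (A.1)–(A.4), the numbers $f(\theta)^{1/d}$ and $\|\beta\|$ and the eigenvalues of $J$ lie between $d^{-C}$ and $d^C$.

### A.1 Properties of the kernel

These estimates are standard consequences of log-concavity; see Bobkov and Madiman (2011) for the entropy comparison.

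**Lemma A.1.**

1. $K(u)\le K(0)e^{2d-\|u\|/5}$.
2. $1\le\ell_1\le\ell_p\le\ell_\infty\le\min\{e\ell_1,2\ell_2\}$, and $\ell_\infty\lesssim1$.
3. Every eigenvalue $\lambda$ of $\mathcal V$ satisfies $\|K\|_2^2\lesssim\lambda\lesssim\|K\|_2^2$.

*Proof.* (1) Let $g$ be the marginal density in a unit direction $\mathbf e$. It is even and log-concave with variance one, so $g(0)\ge12^{-1/2}$ and $g(5)\le1/10\le g(0)/e$. Hence $g(t)\le g(0)e^{1-t/5}$ for $t\ge0$. For $y\perp\mathbf e$,
$$
K\big(t\mathbf e/d+(1-1/d)y\big)\ge\{K(t\mathbf e)/K(0)\}^{1/d}K(y).
$$
Integration over $y$ gives $e\,g(t/d)\ge\{K(t\mathbf e)/K(0)\}^{1/d}g(0)$, and the claim follows.

(2) The Gaussian density maximizes $H_1$ at given covariance, and $H_p$ is non-increasing in $p$. Concavity of $\ln K$ gives
$$
-u\cdot\nabla K(u)\ge K(u)\ln\{K(0)/K(u)\}\quad\text{a.e.} \tag{A.8}
$$
Integrating this yields $H_1\le H_\infty+d$. Integrating $K(u/2)^2\ge K(0)K(u)$ yields $K(0)\le2^d\|K\|_2^2$. Finally, $K\ge K(0)/2$ on the ball of radius $s_0/2$, so $K(0)\le d^{Cd}$.

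(3) The upper bound follows from (A.7). For the lower bound, integration by parts gives $\|K\|_2^2\le2\big\|\|u\|K\big\|_2\|\partial_{\mathbf e}K\|_2$. Splitting at $\|u\|=15d$ and using parts 1 and 2, we get
$$
\int\|u\|^2K^2\le225d^2\|K\|_2^2+de^{-d}K(0)\lesssim\|K\|_2^2 .\qquad\square
$$

### A.2 Rescaling

Put $U_i=(X_i-\theta)/h$, $w(u)=f(\theta+hu)/f(\theta)\le1$ and $\nu=mh^d$. Then $U_i$ has density $\nu w/n$. Define
$$
S(v)=\frac{f_n(\theta+hv)}{f(\theta)}=\frac1\nu\sum_iK(v-U_i),\qquad \bar S=\mathrm ES=K*w,\qquad v_n=\frac{\theta_n-\theta}h .
$$
For $1\le p\le2$ let $\sigma_p=\nu^{-1/p'}\|K\|_p$, so that $\sigma_1=1$ and $\sigma_2=\sigma$. The definitions give
$$
\tau=h^2(h_\infty/h)^{d+2},\qquad \sigma_p=h^3(h_p/h)^{3+d/p'}\quad(p>1). \tag{A.9}
$$
Also, $n\sigma^2\ge1$ for large $n$, because $h\ll1$.

**Lemma A.2.** The following hold uniformly in $u$ and $v$.

1. $0\le1-w(u)\lesssim h^2\|u\|^2$ and $0\le1-\bar S(v)\lesssim h^2(1+\|v\|^2)$.
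2. $\|\nabla\bar S(v)+h^2J(v+h\beta)\|\lesssim h^3\|v\|^2+h^4$ for $\|v\|\le1$.
3. If $h\ll s\le1$, then $\bar S(0)-\bar S(v)\gtrsim h^2s^2$ for $\|v\|\ge s$.

*Proof.* Part 1 is Taylor's theorem. For part 2, expand $\nabla w(v-u)$ to second order about $0$ and integrate against $K$. Here we use (A.5) and the moment bound $\int\|u\|^3K\lesssim1$ for log-concave densities of identity covariance.

For part 3, Taylor's theorem gives $|\bar S-w|\lesssim h^2$ and $\|\nabla(\bar S-w)\|\lesssim h^3$ on $\mathbb R^d$. Put $y=\min\{1,h\|v\|\}\ge hs\gg h^2$. By (A.2),
$$
\bar S(0)-\bar S(v)\ge d^{-c}y^2-d^Ch^2y\gtrsim y^2 .\qquad\square
$$

### A.3 Linearization

Let $\zeta=(S-\bar S)(0)$ and $\xi=\nabla(S-\bar S)(0)$. Let $\Omega_s$ be the Lipschitz constant of $v\mapsto S(v)-\bar S(v)-\xi\cdot v$ on $\{\|v\|\le s\}$. Put
$$
z=-h\beta+h^{-2}J^{-1}\xi .
$$
Suppose that $v$ is a local maximizer of $S$ with $\|v\|<s\le s_0$. Then $\|\xi+\nabla\bar S(v)\|\le\Omega_s$, since otherwise $S$ would increase in the direction $\xi+\nabla\bar S(v)$. Lemma A.2(2) and $h\ll1$ then give
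$$
\|\xi\|\le\Omega_s+d^Ch^2(\|v\|+h), \tag{A.10}
$$
$$
\|v-z\|\lesssim h^{-2}\Omega_s+h\|z\|+h^2 . \tag{A.11}
$$

**Lemma A.3.** Let $0<s\le s_0$ and $1\le p\le2$, both possibly depending on $n$. The exponents implicit below depend only on $c$.

1. $\|\operatorname{Cov}\xi-\mathcal V/\nu\|\lesssim h^2\sigma^2$ and $\mathrm E\Omega_s^2\lesssim s\sigma^2$.
2. If $d\to\infty$, then w.h.p. $|\zeta|+\|\xi\|\lesssim\sigma_p$ and $\Omega_s\lesssim s^{1/4}\sigma_p$.

*Proof.* We have
$$
\operatorname{Cov}\xi=\nu^{-1}\int\nabla K\nabla K^\top w-n^{-1}\nabla\bar S(0)\nabla\bar S(0)^\top .
$$
The first bound follows from Lemma A.2, (A.7) and $n\sigma^2\ge1$.

For the other bounds we use the bracketing inequality (van der Vaart and Wellner, 1996, Theorems 2.14.2 and 2.14.5). For the empirical process $\mathbb G_n$ and a class $\mathcal G$ with envelope $F$, it states that
$$
\big(\mathrm E^*\sup_{\mathcal G}|\mathbb G_ng|^2\big)^{1/2}\le C\int_0^{\|F\|_{L^2(P)}}\sqrt{1+\ln N_{[\,]}(\epsilon,\mathcal G,L^2(P))}\,d\epsilon .
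$$
Write $Z(g)=\nu^{-1}\sum_i\{g(U_i)-\mathrm Eg(U_i)\}$, and let $\alpha\in\{1/4,1/2\}$. Suppose that $\|F\|_2\le\kappa s^\alpha$, and that for each $t\le s$ the class is covered by $(3s/t)^d$ brackets of Lebesgue $L^2$-width at most $2\kappa t^\alpha$. Since $U_i$ has density at most $\nu/n$, the inequality gives
$$
\big(\mathrm E^*\sup_{\mathcal G}|Z(g)|^2\big)^{1/2}\le C\sqrt d\,\kappa s^\alpha\nu^{-1/2}. \tag{A.12}
$$

Now $\Omega_s\le\sum_j\sup_{\|v\|\le s}|Z(g_{j,v})|$, where $g_{j,v}(u)=\partial_jK(v-u)-\partial_jK(-u)$. For each $j$, this class has envelope $\omega_s(-u)$. A $t$-net $\{v_l\}$ of the ball provides the brackets $g_{j,v_l}(u)\pm\omega_t(v_l-u)$. Taking $\alpha=1/2$ and $\kappa=d^c\|K\|_2$ in (A.12) completes part 1.

For part 2, put $T=3d^{c+1}\nu\sigma_p$ and
$$
W=\{u:K(u)+\|\nabla K(-u)\|+\omega_{s_0}(-u)>T\}.
$$
By (A.7) and Markov's inequality, $\nu|W|\le1/d$, where $|W|$ denotes volume. So w.h.p. no $U_i$ lies in $W$.

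Multiply the functions and their brackets by $1_{W^c}$, and clip the brackets to $[-T,T]$. Since
$$
\int\min\{\omega_t,T\}^2\le T^{2-p}\|\omega_t\|_p^p\le T^2t^{1/2}/\nu,
$$
(A.12) applies with $\alpha=1/4$ and $\kappa=T\nu^{-1/2}$. By Markov's inequality, the truncated supremum is w.h.p. $\lesssim s^{1/4}\sigma_p$. By Hölder's inequality, truncation changes the centering by at most $\|\omega_s\|_p|W|^{1/p'}\lesssim s^{1/2}\sigma_p$. This bounds $\Omega_s$. The same truncation and Chebyshev's inequality bound $\zeta$ and $\xi$. $\square$

Lemmas A.1(3) and A.3(1) imply
$$
\sigma^2\lesssim\mathrm E\|\xi\|^2\lesssim\sigma^2,\qquad h^2\,\mathrm E\|z\|^2\sim\mathrm{AMSE},\qquad \mathrm E\|z\|^2\gtrsim h^2+\sigma^2/h^4 .
$$
Together with (A.11), they show that
$$
\mathrm E\big[\|v_n-z\|^2\,1_{\{\|v_n\|<s\}}\big]\ll\mathrm E\|z\|^2\qquad\text{whenever }s\ll1. \tag{A.13}
$$

## Appendix B. Proofs for Global Mode Estimation

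### B.1 Proof of Theorem 1

Let $s^4=\max\{h,(\sigma\sqrt{\ln n}+\tau\ln n)/h^2\}$, so that $h\ll s\ll1$. By (A.13), it remains to show that the event $\{\|v_n\|\ge s\}$ is negligible.

The bound $\tau\le1$ and (1) give $h\ge1/n$ for large $n$. Since $S(v_n)\ge S(U_1)\ge\tau$, some $i$ satisfies $K(v_n-U_i)\ge K(0)/n$. Lemma A.1(1) then gives $\|v_n-U_i\|\le5(2d+\ln n)$. By (A.4) and (1), it follows that $\mathrm E\|v_n\|^4\le n^6$ for large $n$. In particular, $\Pr(\|v_n\|>n^7)\le n^{-22}$.

Both $S$ and $\bar S$ have Lipschitz constant at most $nd^c\tau$. The summands of $S(v)$ are bounded by $\tau$, and its variance is at most $\sigma^2$. Apply Bernstein's inequality on an $n^{-2}$-net of the ball of radius $n^7$ with at most $(3n^9)^d$ points. With probability at least $1-n^{-22}$,
$$
\sup_{\|v\|\le n^7}|S(v)-\bar S(v)|\le Cd(\sigma\sqrt{\ln n}+\tau\ln n)\ll h^2s^2 .
$$
Lemma A.2(3) therefore gives $\Pr(\|v_n\|\ge s)\le2n^{-22}$.

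We have $\mathrm E\|v_n\|^4\le n^6$, and $\|z\|\lesssim1+n\tau/h^2\lesssim n$ almost surely. Hence the event $\{\|v_n\|\ge s\}$ contributes $O(n^{-8})\ll h^2$ to both $\mathrm E\|v_n\|^2$ and $\mathrm E\|z\|^2$. It follows that $\mathrm E\|v_n\|^2\sim\mathrm E\|z\|^2$. $\square$

### B.2 Lower bounds

From here on $d\to\infty$. Lemma A.1(2) and (1) give
$$
(2\pi e)^{-1/2}m^{-1/d}\le h_0\le h_{\rm loc}\le h_{\rm glob}\lesssim n^{-1/(d+6)},\qquad h_{\rm glob}^2\ll n^{-1/d}. \tag{B.1}
$$
It suffices to prove each claim along a further subsequence of an arbitrary subsequence. For two positive sequences, we may therefore assume that either $a\gg b$ or $a\lesssim b$.

**Lemma B.1.** If $h\le d^{-2}m^{-1/d}$, then w.h.p. both $\|\theta_n-\theta\|$ and $D_n$ are at least $m^{-1/d}$.

*Proof.* Let $r=m^{-1/d}/h\ge d^2$, so that $\nu r^d=1$. The expected number of $U_i$ with $\|U_i\|\le2r$ is at most the volume of a ball of radius $2$, which tends to zero. When there are none, Lemma A.1(1) gives
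$$
\sup_{\|v\|\le r}S(v)\le\tau e^{2d-r/10}\sum_ie^{-\|U_i\|/20}.
$$
The right-hand side has expectation at most $d^{Cd}e^{-d^2/10}\to0$. Thus w.h.p. $S<1/2$ on this ball, whereas $\max S\ge\tau=K(0)r^d\ge1$. $\square$

**Lemma B.2.** If $h\ge d^{-2}m^{-1/d}$, then
$$
\mathrm E\|v_n\|^2+h^2\gtrsim\min\{1,\sigma^2/h^4\}.
$$
If in addition $\tau\gg h^2$, then $\mathrm E\|v_n\|^2\gtrsim1$.

*Proof. Case $\tau\gg h^2+\sigma$.* We show that a spike exceeds all values near the mode. On the ball of radius $d^4$ we have $w\ge1/2$. Since $\nu\ge d^{-2d}$, the probability $q=\Pr(\|U_1\|\le d^4)$ is at least $2d/n$. Put $k=\lceil d/q\rceil\le n$. With probability at least $1-e^{-d}$, one of $U_1,\dots,U_k$ lies in this ball.

Given $U_i=u$ in the ball, $S(U_i)-\tau$ has variance at most $\sigma^2$ and mean
$$
(1-1/n)\bar S(u)\ge1-d^Ch^2-\sigma .
$$
The probability that some $i\le k$ has $U_i$ in the ball and a deviation from this mean exceeding $d\sigma$ is at most $kq/d^2\to0$. Hence w.h.p.
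$$
\max S\ge1+\tau-d^C(h^2+\sigma).
$$
On the other hand, $\bar S\le1$ and Lemma A.3(2) give $\sup_{\|v\|\le s_0}S(v)\le1+d^C\sigma$ w.h.p. Thus $\|v_n\|>s_0$ w.h.p., which proves both claims.

*Case $\tau\lesssim h^2+\sigma$.* Put $\mu=\mathrm E\|\xi\|^2$, and choose $s=d^{-C}\le s_0$ such that $\mathrm E\Omega_s^2\le\mu/8$. If $\mathrm E[\|\xi\|^21_{\{\|v_n\|<s\}}]\ge\mu/2$, then (A.10) gives $\mathrm E\|v_n\|^2+h^2\gtrsim\sigma^2/h^4$.

Otherwise, note that $\xi$ is a sum of independent centered vectors of norm at most $2d^c\tau$. Hence $\mathrm E\|\xi\|^4\le3\mu^2+4d^{2c}\tau^2\mu$. The Cauchy–Schwarz inequality gives
$$
\Pr(\|v_n\|\ge s)\ge\frac{\mu^2}{4\mathrm E\|\xi\|^4}\gtrsim\frac{\sigma^2}{\sigma^2+\tau^2}\gtrsim\min\{1,\sigma^2/h^4\}.
$$
This proves the first claim. If $\tau\gg h^2$, then in the present case $\sigma\gg h^2$, and the second claim follows. $\square$

### B.3 Proof of Theorem 2

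*Part 1.* We first show that the hypothesis of Theorem 1 holds whenever
$$
\sigma\lesssim h^2h_2\quad\text{and}\quad h\ge(1+\varepsilon)h_\infty. \tag{B.2}
$$
By (1) and (B.1), $h_2\ln n\ll1$, so $\sigma\ln n\ll h^2$. If $\ln n\le d^3$, then (A.9) gives $\tau\ln n\le h^2d^3(1+\varepsilon)^{-d}\ll h^2$. If $\ln n>d^3$, then $2^d\sigma\le1$ for large $n$, so $\tau\le2^d\sigma^2\le\sigma$. The hypothesis holds in both cases.

For $h\ge(1+\varepsilon)h_{\rm glob}$, (A.9) gives (B.2) and $\sigma\ll h^3$. The variance term in (2) is $\lesssim\sigma^2/h^2\ll h^4$, so Theorem 1 proves the claim.

*Part 2.* By Lemma B.1 and (B.1), we may assume $h\ge d^{-2}m^{-1/d}$. Then $h^2\gtrsim n^{-2/d}\gg h_{\rm glob}^4$. If $h\le(1-\varepsilon)h_\infty$, then $\tau\gg h^2$ by (A.9), and Lemma B.2 gives $\mathrm{MSE}\gtrsim h^2$.

In the remaining case, $h_{\rm glob}=h_2$ and $h\le(1-\varepsilon)h_2$. Lemma B.2 gives
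$$
\mathrm{MSE}+h^4\gtrsim\min\{h^2,\ h_2^4(h_2/h)^{d+2}\}\gg h_2^4 .
$$

*Part 3.* By parts 1 and 2, we may assume $h\sim h_{\rm glob}$ and $\mathrm E\|v_n\|^2\le h^2\|\beta\|^2$. Lemma B.2 then forces $\sigma\lesssim h^3$, so $\mathrm E\|z\|^2\lesssim h^2$.

Take $s=h^{1/2}$. Markov's inequality gives $\Pr(\|v_n\|\ge s)\lesssim h$. Using (A.13), the Cauchy–Schwarz inequality and $\mathrm Ez=-h\beta$, we get
$$
\big\|\mathrm E[v_n1_{\{\|v_n\|<s\}}]+h\beta\big\|\ll h .
$$
Jensen's inequality and (A.3) give $\mathrm E\|v_n\|^2\ge(1-o(1))h^2\|\beta\|^2$. $\square$

## Appendix C. Proofs for Local Mode Estimation

Let $\sigma_\circ(h)=\min_{1\le p\le2}\sigma_p$, which is non-increasing in $h$. A minimization over moments of this kind also gives the typical fluctuation in the random energy model, and in the analysis of Biroli and Mézard (2024).

**Lemma C.1.** $\sigma_\circ((1+\varepsilon)h_{\rm loc})\ll h_{\rm loc}^3\ll\sigma_\circ((1-\varepsilon)h_{\rm loc})$.

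*Proof.* At $h=h_{\rm loc}$, (A.9) gives $\sigma_p\ge h^3$ for all $p$, with equality for some $p$. By Lemma A.1(2),
$$
\sigma_p^{p'}=e^{-H_p}/\nu\ge e^{-d}\sigma^2\ge e^{-d}h^6\qquad(p>1).
$$
Every $p$ with $\sigma_p\le h^2$ therefore satisfies $p'\le3+d/\{2\ln(1/h)\}=o(d/\ln d)$.

Replacing $h$ by $(1\pm\varepsilon)h$ multiplies $\sigma_p$ by $(1\pm\varepsilon)^{-d/p'}$. For these $p$, this factor is $\ll1$ or $\gg1$, respectively. The remaining $p$ already satisfy $\sigma_p>h^2\gg h^3$. $\square$

**Lemma C.2.** Suppose that $h\ge d^{-2}m^{-1/d}$ and $\|K\|_2^2<K(0)/16$. There is an absolute constant $\delta\in(0,1/4]$ such that, with probability at least $\delta-o(1)$,
$$
D_n+h^2\gtrsim\min\{h,\sigma_\circ/h\}.
$$

*Proof.* **Step 1: level sets.** Let $L_j=\{K\ge2^{-j}K(0)\}$ and $M_j=\nu|L_j|$. By the Brunn–Minkowski inequality, $M_j^{1/d}$ is concave in $j\ge0$. Hence, for $j\ge1$, the ratio $r_j=M_{j+1}/M_j$ is non-increasing and at most $(1+1/j)^d$. In particular, $r_j\le\sqrt e<2$ for $j\ge2d$. It follows that
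$$
\sum_{i\ge j}2^{-ip}M_i\le(2d+6)\max_{i\ge j}2^{-ip}M_i\qquad(j\ge1,\ 1\le p\le2). \tag{C.1}
$$
Decomposing $\int K^p$ over the level sets gives $\sigma_p^p\le(2\tau)^p\sum_{i\ge1}2^{-ip}M_i$. Therefore
$$
\sigma_p\lesssim\tau\max_{i\ge1}2^{-i}M_i^{1/p}. \tag{C.2}
$$
We also have $r_1\ge3/2$. Otherwise the same decomposition with $p=1$ would give $1\le4K(0)|L_1|$, and then $\|K\|_2^2\ge K(0)^2|L_1|/4\ge K(0)/16$.

**Step 2: an alternative.** We claim that at least one of the following holds.

- **(I)** Some $j\ge1$ satisfies $j\lesssim1$, $M_j\ge1$ and $\sigma_\circ\lesssim\tau2^{-j}M_j^{1/2}$.
- **(II)** $\Pr(S(0)\le1/4)\ge1/4-o(1)$.

Let $k\ge1$ be the first index with $M_k\ge1$. If there is none, then $\nu|\{K>0\}|\le1$. In that case $S(0)=0$ with probability at least $(1-1/n)^n\ge1/4$, so (II) holds.

Otherwise, let $j_2\le2d$ maximize $4^{-j}M_j$ over $j\ge1$. If $k\le j_2$, then (C.2) with $p=2$ gives (I) with $j=j_2$. If $k>j_2$, then $r_{k-1}\le4$ and $1\le M_k\le4$. There are three possibilities.

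- Suppose that $r_{k-1}\ge2$. Then $k\le2d$. Choose $p\in[1,2]$ with $2^p=r_{k-1}$. The maximum in (C.2) is attained at $k$, which gives (I) with $j=k$.
- Suppose that $r_{k-1}<2$ and $\tau2^{-k}\ge d^{-2}$. Since $\tau\le d^{Cd}$, we have $k\lesssim1$. As $\sigma_\circ\le\sigma_1=1$, (I) holds with $j=k$.
- Suppose that $r_{k-1}<2$ and $\tau2^{-k}<d^{-2}$. With probability at least $1/4$, no $U_i$ lies in $L_{k-1}$. By (C.1), the expected contribution to $S(0)$ of the points outside $L_{k-1}$ is at most $2\tau(2d+6)2^{-k}M_k=O(1/d)$. Thus (II) holds.

**Step 3: case (II).** By Lemma A.2(2) and Lemma A.3(2) with $p=1$, the Lipschitz constant of $S$ on $\{\|v\|\le s_0\}$ is w.h.p. $\lesssim1$. With probability at least $1/4-o(1)$, we therefore have $S<1/2$ on a ball of radius $d^{-C}$ about $0$. On this event $D_n\gtrsim h$.

**Step 4: case (I).** The symmetric set $A=L_{j+1}\setminus L_1$ satisfies $\nu|A|\ge M_j/3$, because $r_1\ge3/2$. On $A$, Lemma A.1(1) gives $\|u\|\lesssim1$, so $w\ge1/2$. Moreover, (A.8) gives $\|\nabla K\|\gtrsim2^{-j}K(0)$ a.e. on $A$.

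The number of sample points in $A$ is binomial with mean at least $M_j/6\ge1/6$. By the Paley–Zygmund inequality, it is at least $M_j/12$ with probability at least $1/28$.

Condition on the points outside $A$, and on the unordered pairs $\{U_i,-U_i\}$ for the points in $A$. Since $\nabla K$ is odd, we can write $\xi=a_0+\sum_i\eta_ia_i$. Here the vectors are fixed, and $\|a_i\|\gtrsim\tau2^{-j}$ for each point in $A$. The $\eta_i$ are centered versions of independent signs whose probabilities lie in $[1/3,2/3]$. Conditionally,
$$
\mathrm E\|\xi\|^2\ge\|a_0\|^2+\tfrac89\sum_i\|a_i\|^2,\qquad \mathrm E\|\xi\|^4\le C(\mathrm E\|\xi\|^2)^2
$$
with an absolute constant $C$. A second use of the Paley–Zygmund inequality shows that, with probability at least an absolute constant,
$$
\|\xi\|\gtrsim\tau2^{-j}M_j^{1/2}\gtrsim\sigma_\circ .
$$

Apply Lemma A.3(2) with the minimizing $p$ and with $s=d^{-C}$ for a large $C$. On the event just obtained, apart from a set of probability $o(1)$, we have $\Omega_s\le\|\xi\|/2$. By (A.10), every local maximizer $v$ then satisfies $\|v\|\ge s$ or $h^2(\|v\|+h)\gtrsim\sigma_\circ$. This proves the lemma. $\square$

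**Proof of Theorem 4.** *Part 1.* Lemmas C.1 and A.3(2) give w.h.p. $|\zeta|+\|\xi\|+\Omega_{s_0}\ll h^3$. By Lemma A.2, we then have $S(0)\ge1/2$ and
$$
S(v)<S(0)\qquad(s_0/4\le\|v\|\le s_0). \tag{C.3}
$$
So the open ball of radius $s_0$ contains a peak. By (A.11), every local maximizer in it satisfies $\|v+h\beta\|\ll h$.

For the two-stage estimator described after the theorem, Theorem 2 and (B.1) show that the pilot error is w.h.p. $\lesssim h_{\rm glob}^2\ll h$. The search ball therefore contains $\theta$, and its boundary lies in the region (C.3). The resulting estimator is thus one of these local maximizers.

*Part 2.* Lemma B.1 and (B.1) cover $h\le d^{-2}m^{-1/d}$. For larger $h$ we have $h\gg h_{\rm loc}^2$. If also $h\le(1-\varepsilon)h_{\rm loc}$, Lemma C.1 gives $\sigma_\circ/h\gg h_{\rm loc}^2$, and Lemma C.2 proves the claim for every $B$.

In view of part 1, only $h\sim h_{\rm loc}$ remains. If $\sigma_\circ\gg h^3$, Lemma C.2 applies again. Suppose therefore that $\sigma_p\lesssim h^3$ for some $p$. By Lemma A.3(2) and (A.11) with $s=h^{1/2}$, w.h.p. every local maximizer with $\|v\|<h^{1/2}$ satisfies $\|v-z\|\ll h$. It suffices to show that $\|z\|\ge(1-o(1))h\|\beta\|$ with probability at least $1/2-o(1)$.

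Couple each $U_i$ maximally with a copy $U_i'$ of $-U_i$, independently over $i$. Let $\xi'$ be the centered gradient at $0$ formed from the $U_i'$. It has the law of $-\xi$. We use the inequality $\mathrm E|\sum Y_i|^p\le2\sum\mathrm E|Y_i|^p$ for independent centered variables and $1\le p\le2$ (von Bahr and Esseen, 1965). With (A.7) and $|w(u)-w(-u)|\lesssim h\|u\|$, it gives
$$
\mathrm E\|\xi-\xi'\|^p\lesssim\nu^{1-p}\int\|\nabla K(u)\|^p\,|w(u)-w(-u)|\,du\lesssim h\sigma_p^p .
$$
Hence $\mathrm E\|\xi-\xi'\|\lesssim h^{7/2}$. For $Y=\beta\cdot J^{-1}\xi$, it follows that $\Pr(Y>h^{13/4})\le\Pr(Y<0)+o(1)$. With probability at least $1/2-o(1)$, we therefore have
$$
-\beta\cdot z=h\|\beta\|^2-h^{-2}Y\ge h\|\beta\|^2-h^{5/4}.
$$
This is the required bound. $\square$

## Appendix D. Theories on Optimal Kernel

**Proof of Corollaries 1 and 2.** By Lemma A.1(3), the variance term of (2) equals $d^{O(1)}h_2^{d+6}/h^{d+2}$, with a prefactor independent of $h$. Hence $(h^{\rm opt}/h_2)^{d+6}=d^{O(1)}$, and the minimum of (2) is $\frac{d+6}{d+2}(h^{\rm opt})^4\|\beta\|^2$. In particular, $h^{\rm opt}\sim h_2$, and $\sigma\lesssim h^2h_2$ at $h=h^{\rm opt}$.

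The definitions give
$$
\frac{h_p}{h_0}=\ell_p^{\,d/(d+3p')}\,h_0^{-3(p'-2)/(d+3p')},\qquad
\frac{h_\infty}{h_0}=\ell_\infty^{\,d/(d+2)}\,h_0^{4/(d+2)}. \tag{D.1}
$$
If $\ln n/d^2\to\gamma$, then $h_0^{1/d}\to e^{-\gamma}$. With Lemma A.1(2), this proves (3). The bound $\rho_{\rm glob}\ge1$ is contained in (B.1).

For $K_a$, Appendix E gives $\ell_\infty\to1$, so $h_{\rm glob}\sim h_0$ by (D.1). It also gives $\tau\lesssim\sigma^2$. Since $h_2\ln n\ll1$, Theorem 1 applies at $h^{\rm opt}$.

For a PK, (D.1) gives $h_\infty/h^{\rm opt}\to e^{4(\gamma_G-\gamma)}$. If $\gamma>\gamma_G$, then (B.2) holds and Theorem 1 applies. If $\gamma<\gamma_G$, Theorem 2(2) applies. $\square$

**Proof of Theorem 3.** We must minimize $\max\{\|G\|_2^2,e^{-4\gamma}G(0)\}$. For $g=\min\{1-b^2,(1-t^2)_+\}$,
$$
\int g=\tfrac43(1-b^3),\qquad\int g^2=\tfrac8{15}(2-5b^3+3b^5).
$$
So the left-hand side of (4) is $\|G^{[b]}\|_2^2/G^{[b]}(0)$. It is continuous in $b$, equals $4/5$ at $b=0$, and tends to $1$ as $b\to1$. Thus (4) has a solution in case 2. For this $b$, the two terms of the maximum agree at $G^*=G^{[b]}$.

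Any profile $G$ that does at least as well as $G^*$ has $0\le G\le G^*(0)$ and $\|G\|_2\le\|G^*\|_2$. Now $G^*$ is the pointwise projection of an even quadratic polynomial $Q$ onto $[0,G^*(0)]$. Hence $(G-G^*)(G^*-Q)\ge0$. The moment constraints give $\int(G-G^*)Q=0$, and therefore
$$
\|G\|_2^2\ge\|G^*\|_2^2+\|G-G^*\|_2^2 .
$$
This forces $G=G^*$.

In case 1, the same argument with the projection onto $[0,\infty)$ shows that $G^{[0]}$ uniquely minimizes $\|G\|_2^2$, with value $3/(5\sqrt5)$. This is the classical result of Epanechnikov (1969). At $G^{[0]}$, the second term of the maximum does not exceed the first, which proves the claim.

In case 3, every density of variance one has supremum at least $12^{-1/2}$, and $G^{[b]}(0)$ tends to this value. $\square$

**Proof of Theorem 5.** For a PK, $\ell_p$ is independent of $d$ and continuous on $[1,2]$. Write $k=p'-1$. By (D.1), $h_p/h_0\to\ell_pe^{3\gamma(k-1)}$, uniformly for bounded $k$. In (D.1) the first factor is at least one, and the second increases with $k$. Large $k$ can therefore be discarded when $\gamma>0$, which proves (5) in this case.

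When $\gamma=0$, letting $p\downarrow1$ gives $\limsup h_{\rm loc}/h_0\le\ell_1$. Conversely, $h_p\ge(me^{H_1})^{-1/d}\sim\ell_1h_0$ for all $p$. The limit of $\rho_{\rm loc}$ is thus $\ell_1^4$, which equals one only for the Gaussian profile.

Let $\gamma>0$, so that the infimum in (5) is attained. For a fixed $p=1+1/k$, the profile $G_k$ uniquely minimizes $\int G^p$ at variance one (Costa et al., 2003; Lutwak et al., 2005). Indeed, $G_k^{p-1}=Q_+$ for an even quadratic $Q$. Strict convexity gives $G^p\ge G_k^p+pQ(G-G_k)$, with equality only where $G=G_k$, and the last term integrates to zero.

A beta integral gives
$$
\lambda(k):=\frac{\ell_{1+1/k}(G_k)}{\sqrt{2\pi e}}=\frac{(2k+2)^k}{B(\frac12,k+1)\,(2k+3)^{k+1/2}} .
$$
It remains to minimize $\ln\lambda(k)+3\gamma k$ over $k\ge1$. Differentiation gives $(\ln\lambda)'(k)=-3\gamma(k)$. The formula $\psi(x+1)-\ln x=\int_0^\infty\{t^{-1}-(e^t-1)^{-1}\}e^{-xt}dt$ yields
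$$
3\gamma(k)=\int_0^\infty\Big(\frac1t-\frac1{e^t-1}\Big)(1-e^{-t/2})\,e^{-(k+1)t}\,dt .
$$
The integrand is positive, so $\gamma(k)$ decreases strictly to zero. The objective is therefore strictly convex. Its minimizer is $k=1$ if $\gamma\ge\gamma(1)$, and the solution of $\gamma(k)=\gamma$ otherwise. $\square$

## Appendix E. Supplemental Information on the Kernels

**Radial-basis kernels.** Let $R^2=d+2a+2$, and let $B_R$ be the support of $K=K_a$. Condition (A.5) follows from concavity of $1-\|u\|^2/R^2$ and a beta integral. We have $K\gtrsim K(0)$ on $(1-1/d)B_R$, whose volume is at least $|B_R|/4$. Hence
$$
\|K\|_p^p\gtrsim K(0)^p|B_R|\qquad(1\le p\le2).
$$
It follows that $1\le K(0)|B_R|\lesssim1$ and $K(0)\lesssim\|K\|_2^2$. Since $|B_R|^{1/d}\to\sqrt{2\pi e}$, we get $\ell_\infty\to1$.

The gradient is bounded by $CK(0)$, and is Lipschitz inside $B_R$ with constant $CK(0)$. For $s\le1/d$, the $s$-neighborhood of the boundary has volume at most $Cds|B_R|$. These facts give (A.6) and (A.7). Finally,
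$$
\|K\|_2^2/K(0)\le\int(1-\|u\|^2/R^2)K=1-d/R^2\to0 .
$$

**Product kernels.** Conditions (A.5), (A.6) and the first bound in (A.7) follow by factorization. Let $\bar G(t)$ and $\bar G_1(t)$ be the suprema of $G$ and $|G'|$ on $[t-s,t+s]$, and let $o_s(t)$ be the oscillation of $G'$ there. Then
$$
\omega_s(u)\le\sum_jo_s(u_j)\prod_{k\ne j}\bar G(u_k)+s\sum_{j\ne l}\bar G_1(u_j)\bar G_1(u_l)\prod_{k\ne j,l}\bar G(u_k).
$$
Unimodality gives $\|\bar G\|_p^p=\|G\|_p^p+2sG(0)^p$. Exponential decay gives $\|\bar G_1\|_p\le C$, and bounded variation gives $\|o_s\|_p^p\le Cs$. Hence $\|\omega_s\|_p\le Cd^2s^{1/2}\|K\|_p$ for $s\le1/d$, which completes (A.7). Since $G$ is continuous, $\|G\|_2^2<G(0)$, and so $\|K\|_2^2/K(0)\to0$.

## References

- E. Arias-Castro, W. Qiao and L. Zheng. Estimation of the global mode of a density: minimaxity, adaptation, and computational complexity. *Electron. J. Stat.* 16, 2022.
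- K. Ball. Logarithmically concave functions and sections of convex sets in $\mathbb R^n$. *Studia Math.* 88, 1988.
- G. Biroli and M. Mézard. Kernel density estimators in large dimensions. arXiv:2408.05807, 2024.
- S. Bobkov and M. Madiman. The entropy per coordinate of a random vector is highly constrained under convexity conditions. *IEEE Trans. Inform. Theory* 57, 2011.
- J. Costa, A. Hero and C. Vignat. On solutions to multivariate maximum $\alpha$-entropy problems. *Proc. EMMCVPR*, 2003.
- B. Derrida. Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B* 24, 1981.
- W. F. Eddy. Optimum kernel estimators of the mode. *Ann. Statist.* 8, 1980.
- V. A. Epanechnikov. Non-parametric estimation of a multivariate probability density. *Theory Probab. Appl.* 14, 1969.
- B. L. Granovsky and H.-G. Müller. Optimizing kernel methods: a unifying variational principle. *Int. Stat. Rev.* 59, 1991.
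- B. Grund and P. Hall. On the minimisation of $L^p$ error in mode estimation. *Ann. Statist.* 23, 1995.
- B. Klartag and J. Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geom. Funct. Anal.* 35, 2025.
- C. Lucibello and M. Mézard. The exponential capacity of dense associative memories. *Phys. Rev. Lett.* 132, 2024.
- E. Lutwak, D. Yang and G. Zhang. Cramér–Rao and moment-entropy inequalities for Rényi entropy and generalized Fisher information. *IEEE Trans. Inform. Theory* 51, 2005.
- A. Mokkadem and M. Pelletier. The law of the iterated logarithm for the multivariate kernel mode estimator. *ESAIM Probab. Stat.* 7, 2003.
- E. Parzen. On estimation of a probability density function and mode. *Ann. Math. Statist.* 33, 1962.
- J. P. Romano. On weak convergence and optimality of kernel density estimates of the mode. *Ann. Statist.* 16, 1988.
- A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
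- B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36, 1965.
- R. Yamasaki and T. Tanaka. Optimal kernel for kernel-based modal statistical methods. arXiv:2304.10046, 2023.
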